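# Sharp Length Expansions and the Exact Optimal Split for Split Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction divides $n$ observations into $n_1$ for training and $n_2$ for calibration. Das, Yaghooti, Kuffner and Lahiri expanded the mean and variance of the resulting interval length, and proposed choosing the split by equating the orders of the two error terms. For nonparametric learners, their remainder can be larger than the entire cost of splitting. We prove nonasymptotic expansions that resolve this cost. They allow skewed and heteroscedastic errors, misspecified learners and conformalized quantile regression. In the smooth symmetric case, the remainder for the mean is of the order of the square of the leading error terms. For a stable learner with risk of order $n_1^{-\beta}$, $\beta<1$, we show that the expected length is minimized at $n_2\sim cn^{(1+\beta)/2}$ with an explicit constant $c$, rather than at the previously proposed $n_2\asymp n^\beta$. Without stability, the same law holds on average over sample sizes. We also determine the split that minimizes the mean squared error of the length. Finally, we give a data based split that has finite-sample coverage and attains the optimal expected length without knowledge of $\beta$.

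**Keywords:** Conformal prediction; sample allocation; higher-order expansion; algorithmic stability.

**MSC2020:** Primary 62G15, 62G20; Secondary 62G08, 62G30.

## 1 Introduction

Conformal prediction turns an arbitrary regression method into prediction intervals with guaranteed marginal coverage [18]. Its split version [13, 16] needs only one fit, because the scores are computed on observations withheld from training. Coverage holds however many observations are withheld, so it is natural to choose that number to make the interval short.

Much is known about the order of the length error. Lei et al. [13] compared conformal intervals with oracle intervals and showed that, for symmetric errors, the estimation error enters quadratically. Dhillon et al. [6] gave an integral formula for the expected size. Yao et al. [20] bounded the absolute deviation from the oracle length in terms of both sample sizes and the level, and discussed allocation. Related bounds are now available for time series [21] and contaminated data [22], and Wang [19] found the first-order optimal division of miscoverage between heavy tails. These results do not locate the split that minimizes expected length.

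The closest work is that of Das, Yaghooti, Kuffner and Lahiri [4]. For errors independent of the covariates, their Theorems 3.1 and 3.5 expand the mean and variance of the length. When the $L_2$ risk is of order $n_1^{-\beta}$, their sharpest formula for the mean has a training term of order $n_1^{-\beta}$, a calibration term of order $n_2^{-1}$, and remainder $o(n_1^{-\beta}+n_2^{-1})$. They recommend $n_1^{-\beta}\asymp n_2^{-1}$ for the mean and $n_1^{-2\beta}\asymp n_2^{-1}$ for the mean squared error.

For $\beta<1$, however, most of the training term is present even if all $n$ observations are used for training. Withholding $n_2$ of them should add only about $n_2n^{-1-\beta}$, and it is this increment that competes with $n_2^{-1}$. The competition takes place at order $n^{-(1+\beta)/2}$, which a remainder $o(n^{-\beta})$ conceals.

In this paper we prove expansions accurate enough to settle the question. Our contributions are as follows.

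- We separate the effects of training and calibration in the mean and variance, for general smooth scores and with no assumed rate of convergence (Theorems 3.1 and 3.2). At fixed levels this contains the two theorems of [4]. In the smooth symmetric case, the remainder for the mean improves to $O(\mathbb E|\hat f-f|^4+n_2^{-2})$.
- We expand the *increments* of the training term, using no more smoothness of the error distribution than [4] does. The argument applies however small $\beta$ is.
- We determine the optimal split, with its constant, for both criteria (Theorems 3.6 and 3.9). The two rules of [4] have the correct order only when $\beta=1$ and $\beta=1/2$, respectively.
- We apply the results to linear, kernel and neural network regression, and prove that a data based split attains the optimum.

Several ideas are borrowed. Expansion through uniform order statistics goes back to David and Johnson [5], with tail control as in Bickel [1], and is also the route taken in [4]. Formulas for derivatives of a perturbed quantile appear in Gouriéroux et al. [8]. Our stability condition is in the spirit of Bousquet and Elisseeff [3]. For other hold-out objectives, square-root laws in the number of parameters were found by Guyon [9] and Joseph [11], and training sizes of order $n^{2/3}$ by Dubbs [7].

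Section 2 describes the intervals. Section 3 contains the results, the examples and the data based method. Section 4 discusses what remains open, and Section 5 gives the proofs.

## 2 Background on split conformal prediction

The pairs $(X_i,Y_i)\in\mathcal X\times\mathbb R$ are i.i.d., and the miscoverage level $\alpha\in(0,1)$ is fixed. We write $N=n_2+1$, and $\mathbb E_X$ for expectation over a fresh covariate alone.

### 2.1 Split conformal prediction

Let $\mathcal F_j$ be generated by the first $j$ pairs and any independent randomness used by the learner. We describe the fit to these pairs by its deviation $\hat\gamma_j:\mathcal X\to\mathbb R^{d_0}$ from a fixed target. The basic case is $\hat\gamma_j=\hat f_j-f$. Here $f$ need not be the regression function, and $\epsilon=Y-f(X)$ may depend on $X$.

For a score function $\psi$, let $S_{(1)}\le\dots\le S_{(n_2)}$ be the ordered values of $\psi(X_i,Y_i,\hat\gamma_{n_1}(X_i))$ on the next $n_2$ pairs. Put $S_{(0)}=-\infty$ and $S_{(N)}=\infty$. Each interval below has coverage at least $1-\alpha$.

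### 2.2 Symmetric conformal prediction

Take $\psi=|y-f(x)-u|$, $\alpha_1=\alpha$, $p_1=1-\alpha$ and $k_1=\lceil Np_1\rceil$. The interval is $\hat f_{n_1}(x)\pm S_{(k_1)}$, and we put $c_1=2$.

Conformalized quantile regression [17] uses the same rank and the same $c_1$, with two targets $f_1,f_2$ and
$$\psi=\max\{f_1(x)+u_1-y,\ y-f_2(x)-u_2\}.$$
By its length we mean the upper endpoint minus the lower endpoint, averaged over $X$.

### 2.3 Asymmetric conformal prediction

Following [14], take $\psi=y-f(x)-u$ and positive levels with $\alpha_1+\alpha_2=\alpha$. Let $p_1=\alpha_1$, $p_2=1-\alpha_2$, $k_1=\lfloor Np_1\rfloor$ and $k_2=\lceil Np_2\rceil$. The interval is $\hat f_{n_1}(x)+[S_{(k_1)},S_{(k_2)}]$, and we put $c_1=-1$, $c_2=1$.

In every case the length has the form
$$L=L(n_1,n_2)=\sum_{i\ge1} c_iS_{(k_i)}+c_0+w^\top\mathbb E_X\hat\gamma_{n_1}. \tag{2.1}$$
Here $c_0$ and $w$ vanish except for quantile regression, where $c_0=\mathbb E_X(f_2-f_1)$ and $w=(-1,1)^\top$. With $\{\cdot\}$ denoting the fractional part,
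$$c_i(k_i-Np_i)=|c_i|\{N\alpha_i\}. \tag{2.2}$$
Our results hold for any score $\psi$ combined with either choice of ranks and weights.

## 3 Main results

### 3.1 Notation

We write $a_n\sim b_n$ if $a_n/b_n\to1$. For $g:\mathcal X\to\mathbb R^{d_0}$, let $\|g\|^2=\mathbb E_X|g|^2$ and $\tau_\eta(g)=\mathbb E_X[|g|^2\mathbf 1(|g|>\eta)]$. Define
$$K(x,t,u)=\Pr\big(\psi(x,Y,u)\le t\mid X=x\big),\qquad F_g(t)=\mathbb E_XK(X,t,g(X)).$$
Derivatives of $K$ are taken in $(t,u)$. Let $Q_g$ be the quantile function of $F_g$, and write $F=F_0$, $Q=Q_0$ and $q_i=Q(p_i)$. With unlimited calibration data, the length would be
$$T(g)=\sum_ic_iQ_g(p_i)+c_0+w^\top\mathbb E_Xg.$$
The oracle length is $L^*=T(0)$. For the learner, put
$$T_j=T(\hat\gamma_j),\qquad \ell(j)=\mathbb ET_j,\qquad s_j^2=\mathbb E(T_j-L^*)^2,$$
$$M_k(j)=\mathbb E\,\mathbb E_X|\hat\gamma_j|^k,\qquad R_j=M_2(j),\qquad \tau_{j,\eta}=\mathbb E\tau_\eta(\hat\gamma_j).$$
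Note that $\tau_{j,\eta}\le\eta^{2-k}M_k(j)$ for every $k\ge2$.

The effect of training is described by the quadratic functional
$$\Pi(g)=w^\top\mathbb E_Xg+\sum_ic_i\Big[\lambda_i(g)-\frac{\mathbb E_X\big[(\lambda_i(g),g)^\top\nabla^2K(X,q_i,0)\,(\lambda_i(g),g)\big]}{2F'(q_i)}\Big],$$
where $\lambda_i(g)=-\mathbb E_X[K_u(X,q_i,0)^\top g]/F'(q_i)$. We set
$$r(j)=\mathbb E\,\Pi(\hat\gamma_j),\qquad \mathcal E(g)=T(g)-L^*-\Pi(g).$$
The effect of calibration is described by
$$B=\tfrac12\sum_ic_ip_i(1-p_i)Q''(p_i),\qquad b(N)=B+\sum_i|c_i|Q'(p_i)\{N\alpha_i\},\qquad B_*=\inf_{N\ge1}b(N),$$
$$V=\sum_{i,l}c_ic_lQ'(p_i)Q'(p_l)\big(\min(p_i,p_l)-p_ip_l\big)>0.$$
We have $B_*=B$ if there is one rank, or if the $\alpha_i$ are rational.

Suppose, as in [4], that $\epsilon$ is independent of $X$ with distribution function $F_\epsilon$. For the asymmetric interval,
$$\Pi(g)=\big(G_\epsilon(q_2)-G_\epsilon(q_1)\big)\operatorname{Var}_X g,\qquad G_\epsilon=-F_\epsilon''/(2F_\epsilon').$$
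For the symmetric interval, write $q=q_1$ and $\lambda=\lambda_1(g)=-(F_\epsilon'(q)-F_\epsilon'(-q))\mathbb E_Xg/F'(q)$. Then
$$\Pi(g)=2\lambda-\frac{F_\epsilon''(q)\mathbb E_X(g+\lambda)^2-F_\epsilon''(-q)\mathbb E_X(g-\lambda)^2}{F'(q)}. \tag{3.1}$$
Put $G=-F''(q)/(2F'(q))$. If $\epsilon$ is symmetric or $\mathbb E_Xg=0$, then
$$\Pi(g)=2G\|g\|^2,\qquad B=\frac{2G\alpha(1-\alpha)}{F'(q)^2},\qquad V=\frac{4\alpha(1-\alpha)}{F'(q)^2}. \tag{3.2}$$

### 3.2 Conditions

**(B.1)** There are $\eta_0,\delta>0$ and compact intervals $J_i$ with the following two properties. First, on $J_i\times\{|u|\le\eta_0\}$ the function $K$ is twice differentiable, with derivatives bounded uniformly in $x$, and
$$|\nabla^2K(x,t,u)-\nabla^2K(x,q_i,0)|\le\omega(|t-q_i|+|u|),\qquad\omega(0+)=0.$$
Second, whenever $|g|\le\eta_0$, we have $F_g'\ge\delta$ on $J_i$ and $F_g(J_i)\supset[p_i-3\delta,p_i+3\delta]$.

**(B.2)** $|\psi(x,y,u)|\le\bar\psi(x,y)+C|u|$, where $\Pr(\bar\psi(X,Y)>z)\le Cz^{-\beta_\epsilon}$ for some $\beta_\epsilon\in(0,1]$ and all $z>0$.

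Without loss of generality, $\omega$ is concave and nondecreasing, with $\omega(z)\ge z$. If $F'(q_i)>0$, the second part of (B.1) follows from the first on small enough neighborhoods of the $q_i$, since $F_g-F$ and $F_g'-F'$ are $O(\eta_0)$.

In the model of [4], (B.1) therefore asks that $F_\epsilon''$ exist near the oracle endpoints and be continuous at them, and that $F'(q_i)>0$. This is their smoothness condition, read at both endpoints, and (B.2) is their tail condition. **We assume (B.1) and (B.2) throughout.**

We call $K$ *smooth of order $m$* if its derivatives up to order $m$ are continuous and uniformly bounded on the sets in (B.1). The remaining conditions are used only where stated.

**(B.3)** $K$ is smooth of order 4, and $K_u(x,t,0)/F'(t)$ is constant in $t$ on each $J_i$.

**(B.4)** For some $\beta\in(0,1]$, $A>0$ and $k\ge4$, we have $r(j)\sim Aj^{-\beta}$, $R_j=O(j^{-\beta})$ and $M_k(j)=o(j^{-4})$.

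**(B.5)** $r(j)-r(j+1)\sim\beta Aj^{-1-\beta}$, and $\Delta_j=\hat\gamma_{j+1}-\hat\gamma_j$ satisfies
$$\mathbb E\|\Delta_j\|^2=O(j^{-1-\beta}),\qquad\mathbb E\|\mathbb E(\Delta_j\mid\mathcal F_j)\|^2=O(j^{-2-\beta}).$$

The constancy in (B.3) holds for the symmetric interval with conditionally symmetric errors, and for the asymmetric interval with independent errors. Under (3.2) we have $r(j)=2GR_j$, so the conditions on $r$ concern the ordinary $L_2$ risk. Condition (B.5) is a mean-square stability condition, which we verify for kernel regression in every dimension.

### 3.3 Main results

The first theorem separates calibration from training. The constants in Theorems 3.1 and 3.2 and Corollary 3.3 do not depend on the learner.

**Theorem 3.1.** *There are $C$ and $N_0$ such that the following holds whenever $N\ge N_0$ and $R_{n_1}<\infty$. Write $s=s_{n_1}$, $\tau=\tau_{n_1,\eta_0}$ and $\chi=\omega(R_{n_1}^{1/2}+N^{-1/2})$. Then*
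$$\Big|\mathbb EL-\ell(n_1)-\frac{b(N)}N\Big|\le C\Big(\frac\chi N+\tau\Big), \tag{3.3}$$
$$\Big|\operatorname{Var}L-\operatorname{Var}T_{n_1}-\frac VN\Big|+\Big|\mathbb E(L-L^*)^2-s^2-\frac VN\Big|\le C\Big(\frac{\chi+s}N+\sqrt\tau\,\big(s+N^{-1/2}+\sqrt\tau\big)\Big). \tag{3.4}$$
*Under (B.3), both bounds hold with $\chi=R_{n_1}+N^{-1}$.*

The second theorem evaluates the training term and its increments.

**Theorem 3.2.** *Let $0<\eta<\eta_0$. In the following, $C$ does not depend on $\eta$.*

*(a) For square integrable $g$, we have $|T(g)-L^*|\le C\|g\|$ and*
$$|\mathcal E(g)|\le C\omega(\eta)\|g\|^2+C_\eta\tau_\eta(g). \tag{3.5}$$

*(b) Let $j<j'$ with $R_j,R_{j'}<\infty$. Put $\Delta=\hat\gamma_{j'}-\hat\gamma_j$ and $\bar\Delta=\mathbb E(\Delta\mid\mathcal F_j)$. Then*
$$\big|[\ell(j)-\ell(j')]-[r(j)-r(j')]\big|\le C\omega(\eta)\Big(\sqrt{R_j\,\mathbb E\|\bar\Delta\|^2}+\mathbb E\|\Delta\|^2\Big)+C_\eta(\tau_{j,\eta}+\tau_{j',\eta}). \tag{3.6}$$

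*(c) If $K$ is smooth of order 3, then $|\mathcal E(g)|\le C\mathbb E_X|g|^3$. If it is smooth of order 4 and even in $u$, then $|\mathcal E(g)|\le C\mathbb E_X|g|^4$.*

Squaring (3.5) gives, for any fixed $k\ge4$,
$$\mathbb E\,\mathcal E(\hat\gamma_j)^2\le C\omega(\eta)^2M_4(j)+C_\eta M_k(j). \tag{3.7}$$

**Corollary 3.3.** *Let $N\ge N_0$.*

*(a) If $K$ is smooth of order 3, then*
$$\mathbb EL=L^*+r(n_1)+\frac{b(N)}N+O\big(M_3(n_1)+N^{-3/2}\big).$$

*(b) Consider the symmetric interval, with $\epsilon$ symmetric and independent of $X$, and $F_\epsilon$ four times continuously differentiable near $q$. With $\rho=M_8(n_1)^{1/4}$,*
$$\mathbb EL=2q+2GR_{n_1}+\frac{b(N)}N+O\big(M_4(n_1)+N^{-2}\big),$$
$$\operatorname{Var}L=4G^2\operatorname{Var}\|\hat\gamma_{n_1}\|^2+\frac VN+O\Big(\rho^3+\frac\rho N+\frac1{N^2}\Big).$$

**Remark 3.4.** At fixed levels, Theorems 3.1 and 3.5 of [4] follow from (3.3)–(3.5) and (3.7). For each remainder $o(n_1^{-\beta_m}+n_2^{-1})$ there, the assumptions provide $M_m(n_1)\asymp n_1^{-\beta_m}$ and $M_{m+1}(n_1)=o(n_1^{-\beta_m})$, which controls $\tau_{n_1,\eta}$. For the variance in their Theorem 3.1(a), use also
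$$|T(g)-L^*-2\lambda|^2\le C\min(\|g\|^2,\|g\|^4)\le C\mathbb E_X|g|^3.$$
For skewed errors, their formula for the symmetric interval retains only the term $2\lambda$ of (3.1). That term has mean zero for an unbiased learner, so the quadratic part of (3.1) is then the leading effect of training on the mean.

**Remark 3.5.** The product $R_{n_1}/N$ in Theorem 3.1 cannot be improved. In least squares regression with centered Gaussian design and Gaussian errors, a new residual is conditionally centered Gaussian. Hence $L$ is distributed as $(T_{n_1}/L^*)L^0$, where $L^0$ is an independent copy of the length with $f$ known. Applying (3.3) to $L^0$ gives
$$\mathbb EL-\ell(n_1)-\frac{b(N)}N=\Big(\frac{\ell(n_1)}{L^*}-1\Big)\frac{b(N)}N+O(N^{-2}),$$
and the first term on the right has exact order $R_{n_1}/N$.

We now optimize the split. All minima are taken over $n_0\le n_2\le n-n_0$, where $n_0$ is any sufficiently large constant. We write $n_2^*$ for any minimizer and $n_1^*=n-n_2^*$.

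**Theorem 3.6.** *Assume (B.4) and $B_*>0$.*

*(a) If $\beta=1$, the minimizers of $\mathbb EL(n-n_2,n_2)$ satisfy*
$$\frac{n_1^*}{n_2^*}\to\sqrt{\frac A{B_*}},\qquad\min\mathbb EL=L^*+\frac{(\sqrt A+\sqrt{B_*})^2+o(1)}n.$$

*(b) If $\beta<1$ and (B.5) holds, they satisfy*
$$n_2^*\sim\sqrt{\frac{B_*}{\beta A}}\;n^{(1+\beta)/2},\qquad\min\mathbb EL=\ell(n)+\frac{2\sqrt{\beta AB_*}+o(1)}{n^{(1+\beta)/2}}.$$

*(c) Let $\beta<1$, without assuming (B.5), and fix $\Lambda>1$. The minimizers of $\sum_{n<n'\le\Lambda n}\mathbb EL(n'-n_2,n_2)$ satisfy*
$$n_2^*\sim\sqrt{\frac{B_*}{\beta_\Lambda A}}\;n^{(1+\beta)/2},\qquad\beta_\Lambda=\frac{1-\Lambda^{-\beta}}{\Lambda-1}.$$
*Here $\beta_\Lambda\to\beta$ as $\Lambda\downarrow1$.*

*In each case $b(n_2^*+1)\to B_*$. In particular, if the $\alpha_i$ are rational, every $(n_2^*+1)\alpha_i$ is an integer for all large $n$.*

**Remark 3.7.** For $\beta<1$, the rule $n_2\asymp n^\beta$ of [4] gives $\mathbb EL-\ell(n)\asymp n^{-\beta}$, and so does any fixed proportion. Both inflate the excess length $\mathbb EL-L^*$ by a factor bounded away from one. Every choice $n^\beta\ll n_2\ll n$ avoids this, and part (b) identifies the best one.

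Under (3.2), $G$ cancels and the rule becomes
$$n_2^*\sim\frac{\sqrt{\alpha(1-\alpha)}}{F'(q)}\sqrt{\frac n{\beta R_n}}.$$
Rounding also matters. For standard normal errors and $\alpha=0.1$, the coefficient $b(N)$ ranges from about $3.5$ to about $12.2$ according to the last digit of $N$.

**Remark 3.8.** Condition (B.5) cannot simply be dropped from part (b), and the assumptions of [4] do not determine the optimal order at every $n$. Take the symmetric interval with Gaussian errors, and let $\hat\gamma_j$ be a deterministic constant. Choose it so that $\ell(j)-L^*=j^{-\beta}$, except along a sufficiently sparse sequence, where $\ell(j)-L^*=j^{-\beta}(1-1/\log j)$. The assumptions of [4] and (B.4) hold.

Fix any $\theta\in(\beta,1)$ and let $n=j+\lfloor j^\theta\rfloor$, with $j$ large and in the sparse sequence. By (3.3), the choice $n_1=j$ has excess length $j^{-\beta}(1-1/\log j)+O(j^{-\theta})<n^{-\beta}$. Every other admissible choice has excess length at least $\ell(n_1)-L^*\ge n^{-\beta}$. Thus $n_2^*\sim n^\theta$ along these $n$.

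**Theorem 3.9.** *Assume (B.4) and $s_j^2\sim A_2j^{-2\beta}$. The minimizers of $\mathbb E(L(n-n_2,n_2)-L^*)^2$ behave as follows.*

*(a) If $\beta<1/2$, (B.5) holds and $\operatorname{Var}T_j=O(1/j)$, then $n_2^*\sim\sqrt{V/(2\beta A_2)}\;n^{1/2+\beta}$.*

*(b) If $\beta=1/2$, then $n_1^*/n_2^*\to\sqrt{A_2/V}$.*

*(c) If $\beta>1/2$ and (B.3) holds, then $n_1^*\sim(2\beta A_2n^2/V)^{1/(1+2\beta)}$.*

For comparison, the rule of [4] gives $n_2\asymp n^{2\beta}$ in case (a) and $n_1\asymp n^{1/(2\beta)}$ in case (c).

### 3.4 Examples

In this subsection we use the symmetric interval. The error $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2$.

#### 3.4.1 Linear regression

Let $X\sim\mathcal N(0,I_d)$ and $f(x)=x^\top\vartheta$, and fit by least squares. The errors may be skewed.

**Proposition 3.10.** *If $\mathbb E|\epsilon|^{10}<\infty$ and $G>0$, the split minimizing expected length satisfies*
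$$\frac{n_1^*}{n_2^*}\to\sigma F'(q)\sqrt{\frac d{\alpha(1-\alpha)}}.$$
*If (B.3) also holds, the split minimizing mean squared error satisfies $n_1^*\sim\big(8G^2\sigma^4d(d+2)/V\big)^{1/3}n^{2/3}$.*

For Gaussian errors and $\alpha=0.1$, the limiting training fraction for expected length is about $0.41$, $0.61$ and $0.83$ when $d=1$, $5$ and $50$.

#### 3.4.2 Nonparametric regression

To exclude boundary bias, let $X$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$. Let $f$ be twice continuously differentiable and $\epsilon$ Gaussian. Let $\kappa$ be an even, compactly supported, continuously differentiable probability density. We use the Nadaraya–Watson estimator with kernel $\kappa$, bandwidth $h_j=h_0j^{-1/(d+4)}$ and the convention $0/0=0$. Put
$$\beta=\frac4{d+4},\qquad \mu(x)=\frac12\int\kappa(z)\,z^\top\nabla^2f(x)z\,dz,\qquad a_0=h_0^4\|\mu\|^2+h_0^{-d}\sigma^2\!\int\kappa^2.$$

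**Proposition 3.11.** *For every $d\ge1$, Theorems 3.6 and 3.9 apply with $A=2Ga_0$ and $A_2=A^2$. In particular, expected length is minimized at*
$$n_2^*\sim\frac1{F'(q)}\sqrt{\frac{\alpha(1-\alpha)}{\beta a_0}}\;n^{(d+8)/(2d+8)}.$$

For $d=5$ the exponent is $13/18$, whereas the rule of [4] gives $4/9$.

#### 3.4.3 Neural network regression

For networks one typically has only an upper bound on the risk. This is enough to improve the split on average.

**Proposition 3.12.** *Let $\epsilon$ be Gaussian, and let $f$ and all the $\hat f_j$ be bounded by a common constant. Suppose $R_j\le\rho_n$ for $n/2\le j\le2n$, where $\rho_n\to0$. If $n_2\to\infty$ and $n_2\le n/2$, then*
$$\frac1n\sum_{n'=n+1}^{2n}\big[\mathbb EL(n'-n_2,n_2)-\ell(n')\big]=\frac{b(N)+o(1)}N+O\Big(\frac{n_2\rho_n}n\Big).$$

Suppose $\rho_n=C(\log n)^6n^{-\bar\beta}$ with $0<\bar\beta<1$, which is the form of the bound of Kohler and Langer [12] for hierarchical composition models. The choice $n_2\asymp n^{\bar\beta}$ suggested in [4] then has average cost of exact order $n^{-\bar\beta}$. The choice $n_2\asymp\sqrt{n/\rho_n}$ has average cost $O((\log n)^3n^{-(1+\bar\beta)/2})$.

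### 3.5 Data based optimal choice of training ratio

Like [4], which follows Hall et al. [10], we extrapolate from small subsamples. Our procedure estimates the exponent as well as the constant. Consider the symmetric or asymmetric residual interval, with rational levels $\alpha_i$ having common denominator $D$.

**Algorithm Description.**

1. Let $\nu$ be the smallest multiple of $D$ exceeding $n^{1/20}$.
2. For each $(j,m)$ among $(\nu,\nu^2)$, $(2\nu,\nu^2)$, $(4\nu,\nu^2)$, $(\nu,\nu-1)$ and $(\nu,2\nu-1)$, compute $L(j,m)$ on $\nu^6$ disjoint subsamples. Divide these values into $\nu$ equal groups, and let $\bar L(j,m)$ be the median of the group means [15].
3. With $a_1=\bar L(\nu,\nu^2)-\bar L(2\nu,\nu^2)$ and $a_2=\bar L(2\nu,\nu^2)-\bar L(4\nu,\nu^2)$, set
$$\hat\beta=\log_2\frac{a_1}{a_2},\qquad\hat A=\frac{a_1\nu^{\hat\beta}}{1-2^{-\hat\beta}},\qquad\hat B=2\nu\big[\bar L(\nu,\nu-1)-\bar L(\nu,2\nu-1)\big].$$
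4. Put $\hat m=(\hat Bn^{1+\hat\beta}/(\hat\beta\hat A))^{1/2}$. Let $\hat n_2+1$ be a multiple of $D$ nearest to $n\hat m/(n+\hat m)$.
5. Discard the observations used in Step 2. Calibrate on the last $\hat n_2$ of the others and train on the rest.

If Step 2 needs more than $n/2$ observations, skip it and split evenly. If a quantity is undefined, or either part in Step 5 would have fewer than $\sqrt n$ observations, split the unused observations evenly.

**Theorem 3.13.** *The resulting interval has coverage at least $1-\alpha$ for every distribution, learner and $n$. Suppose the conditions of Theorem 3.6(a) or (b) hold, and $\ell(j)-L^*=Aj^{-\beta}(1+O(j^{-\theta}))$ for some $\theta\in(0,1]$. Then $\hat n_2/n_2^*\to1$ in probability, and the length $\hat L$ of the interval satisfies*
$$\mathbb E\hat L=\min\mathbb EL(n-n_2,n_2)+o(n^{-(1+\beta)/2}).$$

By Theorem 3.2(c) and the risk formulas in Section 5, the condition on $\ell$ holds in Section 3.4.1 when $K$ is smooth of order 3. It holds in Section 3.4.2 when $f\in C^3$.

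## 4 Discussion and future directions

The optimal split equates the marginal values of a training observation and a calibration observation. It need not equate the two errors. For nonparametric learners, this calls for a calibration sample that is a vanishing fraction of the data but polynomially larger than earlier guidance suggests.

Our results keep $\alpha$ fixed, and the optimal splits require a learner that converges to some limit. Vanishing levels, and dimensions proportional to $n$, are not covered. The procedure of Section 3.5 shows that adaptation is asymptotically free, but its subsample sizes were chosen for a short proof and need very large $n$. We report no experiments, and a version tuned for moderate samples would be useful.

## 5 Proof of the main results

We begin with three lemmas. The standard moment and concentration inequalities used below can be found in [2].

**Lemma 5.1.** *Let $|g|,|g'|\le\eta_0$ and $|v-p_i|\le\delta$.*

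*(a) We have $|Q_g(v)-Q_{g'}(v)|\le C\mathbb E_X|g-g'|$. For $a=1,2$,*
$$|Q_g^{(a)}(v)-Q^{(a)}(p_i)|\le C\omega(|v-p_i|+\|g\|).$$

*(b) If $|g|\le\eta<\eta_0$, the derivatives of $\mathcal E$ in bounded directions satisfy*
$$|\mathcal E''(g)[\Delta,\Delta']|\le C\omega(\eta)\|\Delta\|\|\Delta'\|,\qquad\mathcal E'(g)[\Delta]=\mathbb E_X(D_g^\top\Delta),$$
*where $|D_g|\le C$ and $\|D_g\|\le C\omega(\eta)\|g\|$.*

*(c) If $K$ is smooth of order $m$, then $|\partial_v^a\partial_z^lQ_{zg}(v)|\le C\mathbb E_X|g|^l$ for $z\in[0,1]$ and $1\le a+l\le m$.*

*Proof.* By (B.1), $y=Q_g(v)$ is the unique solution of $\mathbb E_XK(X,y,g(X))=v$ in the interior of $J_i$. The bounds in (B.1) permit differentiation under $\mathbb E_X$. Implicit differentiation in $v$ and in the directions $\Delta,\Delta'$ gives
$$y_v=\frac1{\mathbb E_XK_t},\qquad y_{vv}=-\frac{\mathbb E_XK_{tt}}{(\mathbb E_XK_t)^3},\qquad y_\Delta=-\frac{\mathbb E_X(K_u^\top\Delta)}{\mathbb E_XK_t},$$
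$$y_{\Delta\Delta'}=-\frac{\mathbb E_X[(y_\Delta,\Delta)^\top\nabla^2K\,(y_{\Delta'},\Delta')]}{\mathbb E_XK_t}.$$
All derivatives of $K$ are evaluated at $(X,y,g(X))$, and $\mathbb E_XK_t\ge\delta$.

(a) Integrating $y_\Delta$ along the segment from $g$ to $g'$ gives the first claim. Hence $|y-q_i|\le C(|v-p_i|+\|g\|)$. By (B.1) and concavity of $\omega$, the quantities $\mathbb E_XK_t$ and $\mathbb E_XK_{tt}$ are within $C\omega(|v-p_i|+\|g\|)$ of $F'(q_i)$ and $F''(q_i)$. This gives the second claim.

(b) At $g=0$ and $v=p_i$, the formulas show that $\Pi$ is the second-order Taylor polynomial of $T-L^*$. Thus $\mathcal E(0)=0$ and $\mathcal E'(0)=0$.

If $|g|\le\eta$, then $(y,g(X))$ is within $C\eta$ of $(q_i,0)$. So $K_t$, $K_u$ and $\nabla^2K$ are within $C\omega(\eta)$ of their values there, and $|y_\Delta-\lambda_i(\Delta)|\le C\eta\|\Delta\|$. The bound on $\mathcal E''$ follows.

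The formula for $y_\Delta$ and the definition of $\Pi$ give the representation of $\mathcal E'$ with $|D_g|\le C$. The mean value theorem for $z\mapsto\mathcal E'(zg)[\Delta]$ gives $|\mathbb E_X(D_g^\top\Delta)|\le C\omega(\eta)\|g\|\|\Delta\|$. Now take $\Delta=D_g$.

(c) By induction, each such derivative is a finite sum of products of a negative power of $\mathbb E_XK_t$ and factors of the form $\mathbb E_X(\partial_t^{a'}\partial_u^{l'}K[g,\dots,g])$. Here $a'+l'\le m$, and the orders $l'$ within each product add up to $l$. Each factor is at most $C\mathbb E_X|g|^{l'}$ in absolute value, and Hölder's inequality bounds the product by $C\mathbb E_X|g|^l$. ∎

Let $g^\eta$ be the pointwise projection of $g$ onto the ball of radius $\eta$, and put $e_\eta(g)=\mathbb E_X[|g|\mathbf 1(|g|>\eta)]$. Note that
$$e_\eta(g)\le\tau_\eta(g)/\eta,\qquad e_\eta(g)^2\le\tau_\eta(g). \tag{5.1}$$

**Lemma 5.2.** *Let $g$ be square integrable and $0<\eta\le\eta_0$.*

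*(a) For all $v\in(0,1)$, $|Q_g(v)|\le C(1+e_\eta(g))\min(v,1-v)^{-1/\beta_\epsilon}$.*

*(b) For $|v-p_i|\le\delta$, $|Q_g(v)-Q_{g^\eta}(v)|\le C_\eta e_\eta(g)$. Moreover,*
$$|T(g)-T(g^\eta)|\le C_\eta e_\eta(g),\qquad|\mathcal E(g)-\mathcal E(g^\eta)|\le C_\eta\tau_\eta(g).$$

*Proof.* (a) By (B.2) and Markov's inequality, the score exceeds $z$ in absolute value with probability at most $Cz^{-\beta_\epsilon}+C(\eta_0+e_\eta(g))/z$. This is smaller than $\min(v,1-v)$ when $z$ is the stated bound with a large constant.

(b) Let $\pi=\Pr(|g(X)|>\eta)\le e_\eta(g)/\eta$. Then $\sup|F_g-F_{g^\eta}|\le\pi$. If $\pi\le\delta$, then
$$Q_{g^\eta}(v-\pi)\le Q_g(v)\le Q_{g^\eta}(v+\pi),$$
and $Q_{g^\eta}$ is $\delta^{-1}$-Lipschitz on $[p_i-2\delta,p_i+2\delta]$. If $\pi>\delta$, then $e_\eta(g)\ge\eta\delta$, and (a) bounds both quantiles by $C_\eta e_\eta(g)$. This proves the first claim, and the bound for $T$ follows.

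Finally, write $g=g^\eta+(g-g^\eta)$ in the linear and quadratic parts of $\Pi$. Since $g^\eta$ is bounded,
$$|\Pi(g)-\Pi(g^\eta)|\le C\big(\mathbb E_X|g-g^\eta|+\|g-g^\eta\|^2\big)\le C_\eta\tau_\eta(g).\qquad∎$$

**Lemma 5.3.** *For any $x_n\to\infty$ there are integers $N_n\sim x_n$ with $b(N_n)\to B_*$.*

*Proof.* Fix $N'$ with $b(N')$ close to $B_*$. For $\theta>0$, the positive integers $l$ for which every $l\alpha_i$ is within $\theta$ of an integer have bounded gaps, by uniform recurrence of rotations of a torus.

For such $l$ and small $\theta$, $\{(N'+l)\alpha_i\}$ is within $\theta$ of $\{N'\alpha_i\}$. For rational $\alpha_i$ this holds because $l\alpha_i$ must then be an integer. For irrational $\alpha_i$ it holds because $N'\alpha_i$ is not an integer. Hence $\{N:b(N)<B_*+\theta'\}$ has bounded gaps for every $\theta'>0$, which implies the lemma. ∎

### Proof of Theorem 3.1

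Condition on $\mathcal F_{n_1}$ and write $\mathbb E_1$ for the conditional expectation. Put $g=\hat\gamma_{n_1}$, $g^\circ=g^{\eta_0}$ and $e=e_{\eta_0}(g)$. We may take $S_{(k_i)}=Q_g(U_i)$, where $U_i$ is the $k_i$th order statistic of $n_2$ independent uniform variables.

Put $W_i=U_i-p_i$. The moments of the Dirichlet distribution give
$$\mathbb EW_i=\frac{k_i-Np_i}N,\qquad\mathbb EW_iW_l=\frac{\min(p_i,p_l)-p_ip_l}N+O(N^{-2}),$$
$$\mathbb EW_i^2W_l=O(N^{-2}),\qquad\mathbb EW_i^4=O(N^{-2}). \tag{5.2}$$
Let $\Omega=\{\max_i|W_i|\le\delta\}$. For $N\ge N_0$, Hoeffding's inequality gives $\Pr(\Omega^c)\le C\exp(-N/C)$, and the beta integral gives $\mathbb E\min(U_i,1-U_i)^{-4/\beta_\epsilon}\le C$.

Define
$$Z=L-T(g)=\sum_ic_i[Q_g(U_i)-Q_g(p_i)],\qquad Z^\circ=\mathbf 1_\Omega\sum_ic_i[Q_{g^\circ}(U_i)-Q_{g^\circ}(p_i)].$$
Use Lemma 5.2(b) on $\Omega$, and Lemma 5.2(a) with the Cauchy–Schwarz inequality on $\Omega^c$. This yields
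$$\big(\mathbb E_1(Z-Z^\circ)^2\big)^{1/2}\le C\big(e+\exp(-N/C)\big). \tag{5.3}$$

On $\Omega$, Taylor's theorem and Lemma 5.1(a) give
$$Q_{g^\circ}(U_i)-Q_{g^\circ}(p_i)=Q_{g^\circ}'(p_i)W_i+\tfrac12Q''(p_i)W_i^2+O\big(W_i^2\,\omega(|W_i|+\|g^\circ\|)\big).$$
Let $\hat\chi=\omega(\|g^\circ\|+N^{-1/2})$, so that $\hat\chi\ge N^{-1/2}$. Then $Q'_{g^\circ}(p_i)=Q'(p_i)+O(\hat\chi)$. By concavity, $\omega(|W_i|+\|g^\circ\|)\le(1+\sqrt N|W_i|)\hat\chi$. Removing $\mathbf 1_\Omega$ from the polynomial terms costs an exponentially small amount. Hence (2.2) and (5.2) give
$$\mathbb E_1Z^\circ=\frac{b(N)+O(\hat\chi)}N,\qquad\mathbb E_1(Z^\circ)^2=\frac{V+O(\hat\chi)}N. \tag{5.4}$$

Under (B.3), the formula for $y_\Delta$ shows that $\partial_zQ_{zg^\circ}(v)|_{z=0}$ is constant in $v$ near each $p_i$. Taylor's theorem in $z$ and Lemma 5.1(c) then give
$$Q_{g^\circ}^{(a)}(p_i)=Q^{(a)}(p_i)+O(\|g^\circ\|^2),\qquad a=1,2.$$
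Expand $Q_{g^\circ}(U_i)$ to third order in $W_i$, with remainder $O(W_i^4)$. By (5.2), terms of degree three or more contribute $O(N^{-2})$ to the first two moments of $Z^\circ$. So (5.4) holds with $\hat\chi=\|g^\circ\|^2+N^{-1}$.

In either case $\hat\chi\le C$, $\mathbb E\hat\chi\le\chi$ and $\chi\ge1/N$. Combining (5.1), (5.3) and (5.4), we obtain
$$\mathbb EZ=\frac{b(N)}N+O\Big(\frac\chi N+\tau\Big),\qquad\mathbb EZ^2=\frac VN+O\Big(\frac\chi N+\sqrt{\frac\tau N}+\tau\Big),\qquad\mathbb E(\mathbb E_1Z)^2\le C\Big(\frac1{N^2}+\tau\Big).$$
The first relation is (3.3). Since $T_{n_1}$ is $\mathcal F_{n_1}$-measurable, the third bounds both $|\operatorname{Cov}(T_{n_1},Z)|$ and $|\mathbb E[(T_{n_1}-L^*)Z]|$ by $Cs(N^{-1}+\sqrt\tau)$. It also bounds $(\mathbb EZ)^2$. Substituting $L=T_{n_1}+Z$ into the variance and the mean squared error gives (3.4). ∎

### Proof of Theorem 3.2

Lemmas 5.1(a) and 5.2(b) give
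$$|T(g)-T(g')|\le C\big(\mathbb E_X|g-g'|+e_{\eta_0}(g)+e_{\eta_0}(g')\big), \tag{5.5}$$
and hence $|T(g)-L^*|\le C\|g\|$.

Projection onto a ball is a contraction, and the segment from $g^\eta$ to $(g')^\eta$ stays in that ball. Taylor's theorem and Lemma 5.1(b) therefore give
$$\big|\mathcal E((g')^\eta)-\mathcal E(g^\eta)-\mathbb E_X[D_{g^\eta}^\top((g')^\eta-g^\eta)]\big|\le C\omega(\eta)\|g'-g\|^2.$$
Using Lemma 5.2(b), (5.1) and $|D_{g^\eta}|\le C$, we can remove the projections:
$$\big|\mathcal E(g')-\mathcal E(g)-\mathbb E_X[D_{g^\eta}^\top(g'-g)]\big|\le C\omega(\eta)\|g'-g\|^2+C_\eta\big(\tau_\eta(g)+\tau_\eta(g')\big). \tag{5.6}$$
Taking $g=0$ proves (3.5).

For (b), take $g=\hat\gamma_j$ and $g'=\hat\gamma_{j'}$. The function $D_{g^\eta}$ is $\mathcal F_j$-measurable, so only the conditional mean of $\Delta$ contributes to the expected linear term:
$$\big|\mathbb E\,\mathbb E_X(D_{g^\eta}^\top\Delta)\big|=\big|\mathbb E\,\mathbb E_X(D_{g^\eta}^\top\bar\Delta)\big|\le C\omega(\eta)\sqrt{R_j\,\mathbb E\|\bar\Delta\|^2}.$$
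Since $\mathbb E\,\mathcal E(\hat\gamma_j)=\ell(j)-L^*-r(j)$, taking expectations in (5.6) proves (3.6).

For (c), suppose first that $|g|\le\eta_0$. Apply Taylor's theorem to $z\mapsto Q_{zg}(p_i)$ and use Lemma 5.1(c). If $K$ is even in $u$, this function is even, so its cubic term vanishes. For general $g$, use Lemma 5.2(b) and $\tau_{\eta_0}(g)\le C\mathbb E_X|g|^l$ for $l=3,4$. ∎

### Proof of Corollary 3.3

All moments are evaluated at $n_1$. In (a) we may take $\omega(z)=Cz$. Combine (3.3) with Theorem 3.2(c), using $R^{1/2}/N\le M_3+N^{-3/2}$ and $\tau\le CM_3$.

In (b), after shrinking the sets in (B.1), condition (B.3) holds and $K$ is even in $u$. The formula for the mean follows in the same way, since $R/N\le M_4+N^{-2}$ and $\tau\le CM_4$.

For the variance, we have $|\Pi(g)|+|\mathcal E(g)|\le C\|g\|^2$ and $|\mathcal E(g)|\le C\mathbb E_X|g|^4$. Hölder's inequality then gives
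$$|\operatorname{Var}T_{n_1}-\operatorname{Var}\Pi(\hat\gamma_{n_1})|\le CM_6\le C\rho^3.$$
Now apply (3.4), with $R+s\le C\rho$, $\tau\le C\min(\rho^3,\rho^4)$ and $\rho^2N^{-1/2}\le\rho^3+\rho/N$. ∎

### Proof of Theorem 3.6

By (B.4), $\tau_{j,\eta}=o(j^{-4})$ for each $\eta$. Letting $j\to\infty$ and then $\eta\downarrow0$ in (3.5) gives $\ell(j)-L^*\sim Aj^{-\beta}$. As $\min(n_1,n_2)\to\infty$, (3.3) gives
$$\mathbb EL=\ell(n_1)+\frac{b(N)+o(1)}N+o(n_1^{-4}),\qquad\text{so}\qquad\mathbb EL-L^*\sim An_1^{-\beta}+\frac{b(N)}N. \tag{5.7}$$
Choose $n_0$ so that $\mathbb EL-L^*\ge\frac12(An_1^{-\beta}+B_*/N)$ whenever $n_1,n_2\ge n_0$. Comparison with the even split shows that $n_1^*,n_2^*\to\infty$ in (a) and (b), and that $n_2^*\to\infty$ in (c).

(a) With $x=n_1/n$, (5.7) reads
$$n(\mathbb EL-L^*)\sim\frac Ax+\frac{b(N)}{1-x}.$$
The right side is at least $(\sqrt A+\sqrt{B_*})^2$. It tends to this value if and only if $b(N)\to B_*$ and $x/(1-x)\to\sqrt{A/B_*}$. By Lemma 5.3 these two conditions can be met together, so the minimizers meet them.

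(b) Taking $n_2\asymp n^{(1+\beta)/2}$ in (5.7) gives excess length $(1+o(1))An^{-\beta}$. Hence $n_1^*\sim n$.

Under (B.5), the right side of (3.6) with $j'=j+1$ is at most $C\omega(\eta)j^{-1-\beta}+o(j^{-4})$. Since $\eta$ is arbitrary,
$$\ell(j)-\ell(j+1)\sim\beta Aj^{-1-\beta}. \tag{5.8}$$
Sum this over $n_1\le j<n$ and use (5.7). Whenever $n_1\sim n$, $n_2\to\infty$ and $n_1+n_2\le n$, we get
$$\mathbb EL-\ell(n)\sim\beta An^{-1-\beta}(n-n_1)+\frac{b(N)}N. \tag{5.9}$$
For $n_1+n_2=n$ we may replace $n-n_1$ by $N$. The right side is then at least $2\sqrt{\beta AB_*}\,n^{-(1+\beta)/2}$. Asymptotic equality holds if and only if $b(N)\to B_*$ and $N\sim\sqrt{B_*/(\beta A)}\,n^{(1+\beta)/2}$. Lemma 5.3 shows that this is attainable.

(c) For $n_2\asymp n^{(1+\beta)/2}$, the sum of the excess lengths is asymptotic to $A\sum_{n'}(n')^{-\beta}$. Suppose $n_2\ge\theta n$ along a subsequence, with $\theta>0$. All the excess lengths are positive, and by (5.7) those with $n'>n+\sqrt n$ are at least $(1+o(1))A(n'-\theta n)^{-\beta}$. Their sum is therefore larger by a factor bounded away from one. Thus $n_2^*=o(n)$.

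With $\bar n=\lfloor\Lambda n\rfloor$, cancellation gives
$$\sum_{n'=n+1}^{\bar n}[\ell(n'-n_2)-\ell(n')]=\sum_{i=0}^{n_2-1}[\ell(n-i)-\ell(\bar n-i)]. \tag{5.10}$$
For $n_2=o(n)$, the right side is asymptotic to $n_2A(1-\Lambda^{-\beta})n^{-\beta}$. If also $n_2\to\infty$, the average of $\mathbb EL(n'-n_2,n_2)-\ell(n')$ is therefore asymptotic to $\beta_\Lambda An^{-1-\beta}N+b(N)/N$. We conclude as in (b).

Finally, for rational levels $b$ takes finitely many values, and it equals $B_*$ exactly when every $N\alpha_i$ is an integer. ∎

### Proof of Theorem 3.9

Write $\mathcal R=\mathbb E(L-L^*)^2$, and note that $A_2\ge A^2>0$. As $\min(n_1,n_2)\to\infty$, (3.4) and (B.4) give
$$\mathcal R=s_{n_1}^2+\frac{V+o(1)}N+o(n_1^{-2})\sim A_2n_1^{-2\beta}+\frac VN.$$
As before, $n_1^*,n_2^*\to\infty$. Part (b) follows as in Theorem 3.6(a).

(a) Comparison with $n_2\asymp n^{1/2+\beta}$ shows that $n_1^*\sim n$. Since $s_j^2=(\ell(j)-L^*)^2+O(1/j)$, we have $A_2=A^2$. For $n_2\to\infty$ with $n_2=o(n)$, the $O(1/n)$ terms are $o(1/N)$, and (5.8) gives
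$$\mathcal R-s_n^2\sim2\beta A_2n^{-1-2\beta}N+\frac VN.$$
This is asymptotically minimal exactly when $N\sim\sqrt{V/(2\beta A_2)}\,n^{1/2+\beta}$.

(c) The choice $n_1\asymp n^{2/(1+2\beta)}$ gives $\mathcal R\sim V/n$, so $n_1^*=o(n)$. For $n_1\to\infty$ with $n_1=o(n)$, the form of (3.4) under (B.3) gives
$$\mathcal R=s_{n_1}^2+\frac VN+O\big(n_1^{-\beta}n^{-1}+n^{-2}\big)+o(n_1^{-2}).$$
All the error terms are $o(n_1^{-2\beta})$, because $\beta\le1$. Since $N=n+1-n_1$,
$$\mathcal R-\frac V{n+1}\sim A_2n_1^{-2\beta}+\frac{Vn_1}{n^2}.$$
This is asymptotically minimal exactly when $n_1^{1+2\beta}\sim2\beta A_2n^2/V$. ∎

### Proof of Proposition 3.10

Here $\hat\gamma_j(x)=x^\top(\hat\vartheta_j-\vartheta)$, so $\mathbb E_X\hat\gamma_j=0$ and (3.2) applies.

Given the design, each coordinate of $\hat\vartheta_j-\vartheta$ is a linear combination of the errors. Its squared coefficients add up to a diagonal entry of an inverse Wishart matrix, which is the reciprocal of a chi-square variable with $j-d+1$ degrees of freedom. Hence $R_j=\sigma^2d/(j-d-1)$, and the Marcinkiewicz–Zygmund inequality gives $M_{10}(j)=O(j^{-5})$. Thus (B.4) holds with $\beta=1$ and $A=2G\sigma^2d$, and Theorem 3.6(a) gives the first claim.

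The central limit theorem and uniform integrability give $j^2\mathbb E\|\hat\gamma_j\|^4\to\sigma^4d(d+2)$. By (3.7), $s_j^2\sim4G^2\sigma^4d(d+2)j^{-2}$. Now apply Theorem 3.9(c). ∎

### Proof of Proposition 3.11

*Reduction to a linear statistic.* With $\kappa_h=h^{-d}\kappa(\cdot/h)$, define
$$\xi_{i,h}(x)=\big(\kappa_h(X_i-x)(Y_i-f(x)),\ \kappa_h(X_i-x)-1\big),\qquad\zeta_{j,h}=\frac1j\sum_{i\le j}\xi_{i,h},\qquad\zeta_j=\zeta_{j,h_j}.$$
Put $\hat\gamma_j(x)=\zeta_j(x)$ if $\zeta_j^{(2)}(x)\ge-1/2$, and $\hat\gamma_j(x)=(\hat f_j(x)-f(x),0)$ otherwise. Then the score
$$\psi(x,y,u)=\big|y-f(x)-u_1/\max(1+u_2,1/2)\big|$$
reproduces the absolute Nadaraya–Watson residual exactly. Conditions (B.1)–(B.3) hold for small $\eta_0$, with $K_u(x,t,0)=0$ and $\Pi(g)=2G\|g^{(1)}\|^2$. Gaussian errors have $G>0$.

We have $\mathbb E\xi_{i,h}=(\mu_h,0)$, where $\mu_h(x)=\int\kappa(z)[f(x+hz)-f(x)]\,dz$. Uniformly in $x$,
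$$\mu_h=h^2\mu+o(h^2),\qquad h\,\partial_h\mu_h=2h^2\mu+o(h^2). \tag{5.11}$$
The $k$th absolute moments of $\xi_{i,h}(x)$ and $h\,\partial_h\xi_{i,h}(x)$ are $O(h^{-d(k-1)})$. Since $h_j^4\asymp(jh_j^d)^{-1}\asymp j^{-\beta}$, Rosenthal's inequality gives, for every $k\ge2$,
$$\mathbb E|\zeta_{j,h}(x)|^k+\mathbb E|h\,\partial_h\zeta_{j,h}(x)|^k=O(j^{-k\beta/2}), \tag{5.12}$$
uniformly in $x$ and $h\in[h_{j+1},h_j]$.

In particular, $\Pr(\hat\gamma_j(x)\ne\zeta_j(x))$ decays faster than any power of $j$. By Jensen's inequality given the design, $\hat f_j(x)$ has bounded moments of all orders. So every moment of $\hat\gamma_j(X)-\zeta_j(X)$ decays faster than any power of $j$. By (5.5), the same is true of $\mathbb E(T_j-T(\zeta_j^{\eta_0}))^2$. It therefore suffices to check the remaining conditions with $\zeta_j$ in place of $\hat\gamma_j$.

*Risk.* Direct calculation gives, with $h=h_j$,
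$$\mathbb E\|\zeta_j^{(1)}\|^2=\Big(1-\frac1j\Big)\|\mu_h\|^2+\frac{v(h)}{jh^d},\qquad v(h)=\iint\kappa(z)^2\big[\sigma^2+(f(x+hz)-f(x))^2\big]\,dz\,dx.$$
Here $v(h)=\sigma^2\int\kappa^2+O(h^2)$ and $hv'(h)=O(h^2)$. By (5.11), the risk is asymptotic to $a_0j^{-\beta}$, and its derivative in the real variable $j$ is asymptotic to $-\beta a_0j^{-1-\beta}$. Together with (5.12), this proves (B.4) and the first part of (B.5).

*Stability.* With $h'=h_{j+1}$,
$$\zeta_{j+1}-\zeta_j=\frac{\xi_{j+1,h'}-\mathbb E\xi_{j+1,h'}}{j+1}+\frac{\mathbb E\xi_{j+1,h'}-\zeta_{j,h'}}{j+1}+(\zeta_{j,h'}-\zeta_{j,h_j}).$$
The first term has conditional mean zero given $\mathcal F_j$, and mean squared norm $O(h_j^{-d}j^{-2})=O(j^{-1-\beta})$. The other two have mean squared norm $O(j^{-2-\beta})$, by (5.12) and $\log(h_j/h')=O(1/j)$. This completes (B.5).

*Fluctuations.* Replace one observation by an independent copy. We have $\mathbb E_X|\xi_{i,h}|\le C(1+|\epsilon_i|)$. By (5.5), $T(\zeta_j^{\eta_0})$ therefore changes by $O(1/j)$ in $L_2$. The Efron–Stein inequality gives $\operatorname{Var}T_j=O(1/j)$.

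Now consider first coordinates only. Let $\xi,\xi'$ be the exchanged summands, and let $\zeta^-$ be the contribution of the other observations to $\zeta_j^{(1)}$. The change in $\|\zeta_j^{(1)}\|^2$ is
$$\frac2j\,\mathbb E_X[\zeta^-(\xi-\xi')]+\frac{\|\xi\|^2-\|\xi'\|^2}{j^2}.$$
By independence and Minkowski's inequality, the first term is $O(j^{-1-\beta/2})$ in $L_2$. The second is $O(j^{-1-\beta})$. The Efron–Stein inequality now gives
$$\operatorname{Var}\|\zeta_j^{(1)}\|^2=O(j^{-1-\beta})=o(j^{-2\beta}).$$
By (3.7), $s_j^2\sim A^2j^{-2\beta}$. ∎

### Proof of Proposition 3.12

The Gaussian density is smooth and everywhere positive. Hence (B.1) holds for any given $\eta_0$, with a suitable $J_1\subset(0,\infty)$ and $\delta$. Take $\eta_0$ larger than the uniform bound on $|\hat\gamma_j|$, so that $\tau=0$ in (3.3). Then, uniformly in $n'$,
$$\mathbb EL(n'-n_2,n_2)=\ell(n'-n_2)+\frac{b(N)+o(1)}N.$$
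By (3.2) and (3.5), $|\ell(j)-L^*|\le C\rho_n$ for $n/2\le j\le2n$. The identity (5.10) with $\bar n=2n$ completes the proof. ∎

### Proof of Theorem 3.13

Given the discarded observations, the split is fixed and the remaining observations are i.i.d. This proves the coverage claim.

Step 2 uses $O(\nu^8)=O(n^{2/5})$ observations. By (3.4), the lengths computed there have bounded variance. Chebyshev's inequality shows that each group mean is within $\nu^{-2}$ of its expectation with probability $1-O(1/\nu)$. By Hoeffding's inequality, for large $n$ all five medians have this accuracy outside an event of probability at most $5\exp(-\nu/8)$. On that exceptional event the conditional expected length is bounded, because both parts of the split have at least $\sqrt n$ observations. Its contribution is therefore negligible.

The following estimates hold uniformly off the exceptional event. By (3.3) and the assumption on $\ell$,
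$$a_1=A(1-2^{-\beta})\nu^{-\beta}(1+O(\nu^{-\theta})),\qquad a_2=A(1-2^{-\beta})(2\nu)^{-\beta}(1+O(\nu^{-\theta})).$$
Hence $\hat\beta-\beta=O(\nu^{-\theta})=o(1/\log n)$ and $\hat A\to A$. Since $b(\nu)=b(2\nu)=B$, (3.3) also gives $\hat B\to B=B_*$. Consequently
$$\hat m\sim\sqrt{B/(\beta A)}\;n^{(1+\beta)/2}.$$
By construction, $b(\hat n_2+1)=B$.

If $\beta=1$, then $\hat n_2/n\to\sqrt B/(\sqrt A+\sqrt B)$, and (5.7) gives the result. If $\beta<1$, then $\hat n_2\sim\hat m\sim n_2^*$. The number of observations not used for training is $\hat n_2+O(n^{2/5})\sim n_2^*$, and (5.9) gives the result. ∎
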